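# Sharp Rate Exponents for Entropy Estimation and Compression of Gibbs Random Fields with Exponentially Decaying Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract** – We determine, to first order in the exponent, how accurately the entropy of an unknown stationary Gibbs field on $\mathbf Z^d$, $d\ge2$, can be estimated from one sample of $N$ sites. The alphabet is finite, and the interaction decays like $e^{-\lambda k}$ with the diameter $k$. No mixing or high-temperature assumption is made. A single estimator recovers the sample entropy, in probability, to within $\exp\{-(2\lambda+o(1))(2\log N/h)^{1/d}\}$, where $h$ is the largest entropy rate among the phases of the interaction. It recovers the entropy rate equally well under a condition that holds at almost every temperature. No estimator has a better exponent uniformly on any neighborhood of any interaction. The optimal redundancy of universal coding has the same form, with $\log N$ in place of $2\log N$. In this sense estimation needs the square root of the amount of data that compression needs.

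**Index Terms** – Entropy rate, random fields, pattern matching, minimax estimation, universal data compression, phase transitions.

## I. Introduction

The entropy of a stationary source can be read off from the repetitions in a single realization. This was shown for processes by Wyner and Ziv [18], and for random fields by Ornstein and Weiss [15]. Kontoyiannis, Algoet, Suhov and Wyner [11] proved that averages of match-lengths give consistent estimators in every dimension, under a Doeblin condition. Part of their motivation was the expectation that it should be easier to estimate the entropy of a source than to compress it.

Their results give no rate of convergence, and they leave two questions. How accurate can an entropy estimator for a random field be? And by how much can it improve on the best universal code? In dimension $d\ge2$ there is a particular obstacle. Rates are usually derived from mixing conditions, and even nearest-neighbor fields can violate these conditions at a phase transition.

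In this paper we answer both questions for Gibbs fields with exponentially decaying interactions, at all temperatures. We outline the estimator and discuss earlier methods (Section II), establish its accuracy (Section III), and prove the converse (Section IV).

Fix $d\ge2$ and a finite alphabet $\mathcal A$ with at least two letters. Logarithms are natural, and distances in $\mathbf Z^d$ are in the maximum norm. Let $C(k)=[0,k)^d$. An *interaction* is a sequence $\Phi=(\phi_k)_{k\ge1}$ of functions $\phi_k:\mathcal A^{C(k)}\to\mathbf R$. For $\lambda,M>0$ let

$$\mathcal B(\lambda,M)=\{\Phi:\ \|\phi_k\|_\infty\le Me^{-\lambda k}\text{ for all }k\},$$

with the topology of coordinatewise convergence. For finite $B\subset\mathbf Z^d$ define the energy and the free-boundary distribution

$$F_B^\Phi(x)=\sum_{u+C(k)\subseteq B}\phi_k(x_{u+C(k)}),\qquad \pi_B^\Phi(x_B)\propto e^{F_B^\Phi(x)}.$$

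The kernel $\gamma_B^\Phi(\cdot\,|x)$ is defined in the same way, except that the sum runs over all cubes meeting $B$, and the symbols outside $B$ are taken from $x$. Let $\mathcal G(\Phi)$ be the set of stationary fields whose conditional distributions are these kernels. For a set $\mathcal U$ of interactions, $\mathcal G(\mathcal U)$ is the corresponding union. Write $H(P)$ for the entropy rate of $P$, and put

$$h(\Phi)=\max\{H(P):P\in\mathcal G(\Phi)\}>0.$$

We observe $X_\Lambda$, where $\Lambda=C(n)$ has $N=n^d$ sites. The *sample entropy* is

$$H_n=-\frac1N\log P(X_\Lambda).$$

It converges to $H(P)$ when $P$ is ergodic. A *code* is a distribution $Q_n$ on $\mathcal A^\Lambda$, and its redundancy is $\mathrm{Red}(P,Q_n)=N^{-1}D(P_\Lambda\|Q_n)$. With $h=h(\Phi)$, the two scales of interest are

$$L_\kappa=\Big(\frac{\kappa\log N}{h}\Big)^{1/d},\qquad \Delta_\kappa=e^{-2\lambda L_\kappa},\qquad \kappa=1,2. \tag{1}$$

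**Theorem 1.** *There are estimators $\hat H_n$ and codes $Q_n$, depending only on $d$ and $\mathcal A$, with the following property. For all $\lambda,M,\eta>0$, every $\Phi\in\mathcal B(\lambda,M)$ has a neighborhood $\mathcal U$ in $\mathcal B(\lambda,M)$ such that*

$$\begin{aligned}
(a)\quad&\sup_{P\in\mathcal G(\mathcal U)}P\{|\hat H_n-H_n|>\Delta_2^{1-\eta}\}\to0,\\
(b)\quad&\sup_{P\in\mathcal G(\mathcal U)}\mathrm{Red}(P,Q_n)\le\Delta_1^{1-\eta}\quad\text{for all large }n.
\end{aligned}$$

*Moreover,*

$$(c)\quad P\{|\hat H_n-H(P)|>\Delta_2^{1-\eta}\}\to0\quad\text{for every }P\in\mathcal G(\Phi),$$

*if the pressure $p(\Phi)=\lim_k k^{-d}\log\sum_x e^{F^\Phi_{C(k)}(x)}$ satisfies:*

**Smoothness Condition (SC):** *For some $\alpha>0$ and some real $p'$,*

$$p(t\Phi)=p(\Phi)+p'\,(t-1)+O(|t-1|^{1+\alpha})\quad\text{as }t\to1.$$

**Theorem 2.** *Let $\Phi\in\mathcal B(\lambda,M)$, let $\mathcal U$ be any neighborhood of $\Phi$ in $\mathcal B(\lambda,M)$, and let $\eta>0$. For all estimators $\tilde H_n$ and all codes $\tilde Q_n$,*

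$$\begin{aligned}
(a)\quad&\liminf_n\sup_{P\in\mathcal G(\mathcal U)}P\{|\tilde H_n-H_n|>\Delta_2^{1+\eta}\}\ge\tfrac12,\\
(b)\quad&\sup_{P\in\mathcal G(\mathcal U)}\mathrm{Red}(P,\tilde Q_n)\ge\Delta_1^{1+\eta}\quad\text{for all large }n.
\end{aligned}$$

*Part (a) also holds with $H(P)$ in place of $H_n$.*

**Remarks:**

*1. Estimation and compression.* In the local minimax sense of these theorems, a code reaches redundancy $\Delta$ when

$$\log N\sim h\,\Big(\frac{\log(1/\Delta)}{2\lambda}\Big)^d.$$

An estimator reaches accuracy $\Delta$ at half this value of $\log N$. This confirms the expectation in [11] and measures the gain.

*2. Match-lengths.* Every field considered here satisfies the Doeblin condition of [11]. By [15], $L_1$ is asymptotically the match-length at a given site, in an ergodic phase of entropy $h$. The scale $L_2$ is the side up to which typical patterns still match at some *pair* of sites. A code can learn the interaction up to diameter $L_1$, while an estimator can measure its effect up to diameter $L_2$.

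*3. The smoothness condition.* The function $t\mapsto p(t\Phi)$ is convex, so it is twice differentiable almost everywhere. Hence, for every $\Phi$, (SC) holds for $t\Phi$ at almost every inverse temperature $t$. By Onsager's formula [14], it holds for the planar Ising model in zero field at every temperature, including the critical one. Some condition is needed in (c), since $P$ could be a mixture of two phases with different entropies.

*4. Phase transitions.* Where phases coexist, an error of size $\epsilon$ in the interaction can select the wrong phase, and so cost order $\epsilon$ per site. Theorem 1 shows that the quadratic cost $\epsilon^2$, familiar from high temperature, can be attained nevertheless.

*5. A word of caution.* The results identify $\log\Delta$ up to a factor $1+o(1)$. The estimator involves exhaustive searches and partition functions, and we make no claim about its computational cost.

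## II. The Method

### A. Outline

This outline is not used in the proofs. We cut the sample into cells by a sparse grid of walls. Let $Y$ be the symbols on the walls. Then

$$-\log P(X_\Lambda)=-\log P(Y)-\log P(X_\Lambda|Y).$$

Given $Y$, the cells interact weakly at any temperature. The second term can therefore be expanded around a preliminary model of accuracy $\epsilon\approx e^{-\lambda L_1}$. The quadratic term of the expansion can be estimated from pairs of matching patterns of side up to $L_2$, which leaves an error $e^{-2\lambda L_2}$. The cubic remainder $e^{-3\lambda L_1}$ is smaller, because $2\cdot2^{1/d}<3$.

All long-range dependence remains in the law of $Y$. But the walls alter the probability of a pattern of volume $O(\log N)$ by a factor of at most $N^{o(1)}$. We deduce that the part of the interaction that cannot be learned affects the law of $Y$ only through a small number of averages. Thus $Y$ can be compressed far more accurately than the whole field, and its code length estimates the first term.

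### B. Other Methods

In one dimension, Gabrielli, Galves and Guiol [7] and Chazottes and Maldonado [5] obtained polynomial rates for empirical entropies when the memory decays at a sufficiently fast exponential rate. Minimax results for Markov chains on large state spaces are in [10]. For random fields, Abadi, Chazottes, Redig and Verbitskiy [1] studied the fluctuations of waiting times under a mixing condition. Marcus and Pavlov [13] approximated the entropy of a *known* Markov field under strong spatial mixing. Csiszár and Talata [6] estimated the neighborhood of a Markov field with no mixing assumption. We know of no earlier matching upper and lower rates for the entropy of infinite-range Gibbs fields in dimension $d\ge2$.

Several of our tools are borrowed. Coding a cutset first is an idea of Reyes and Neuhoff [17]. The fact that conditioning can restore high-temperature behavior is familiar from renormalization theory [9]. Correcting a preliminary estimate by a quadratic statistic goes back to Bickel and Ritov [3] and Birgé and Massart [4], and Ma [12] proposed measuring entropy by coincidences. We also use Yatracos's selection method [19], Maurey's sampling argument [16], and the birthday argument for lower bounds, as in [2].

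## III. Proof of Theorem 1

We use the following standard facts [8, Ch. 15]. Uniformly on $\mathcal B(\lambda,M)$, the limit defining $p$ is approached at rate $O(1/k)$, so $p$ is continuous there. The set $\mathcal G(\Phi)$ is nonempty and compact, and $H$ is upper semicontinuous. Every stationary $P$ satisfies the variational principle $H(P)+E_P\sum_k\phi_k\le p(\Phi)$, with equality exactly when $P\in\mathcal G(\Phi)$.

For $q>0$, $q\ne1$, define the Rényi entropy rate $R_q(\Phi)=[p(q\Phi)-qp(\Phi)]/(1-q)$. Then

$$\sum_a\pi^\Phi_{C(k)}(a)^q=\exp\{(1-q)R_q(\Phi)k^d+O(k^{d-1})\}. \tag{2}$$

In particular $R_q$ is nonincreasing in $q$. For $q<1$ and $P_q\in\mathcal G(q\Phi)$, the variational principle gives $h(\Phi)\le R_q(\Phi)\le H(P_q)$. As $q\uparrow1$, the limit points of $P_q$ lie in $\mathcal G(\Phi)$. Therefore

$$R_q(\Phi)\downarrow h(\Phi)\quad\text{as }q\uparrow1. \tag{3}$$

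We first prove a version of the theorem in which the parameters are known.

**Theorem 1′.** *Fix $\lambda,M,h>0$, $q\in(0,1)$ and $\eta\in(0,1/4)$. Let $\mathcal K=\{\Phi\in\mathcal B(\lambda,M):R_q(\Phi)\le h\}$, and define $\Delta_\kappa$ by (1) with this $h$. There are estimators and codes such that, uniformly over $P\in\mathcal G(\mathcal K)$,*

$$P\{|\hat H_n-H_n|>\Delta_2^{1-2\eta}\}\to0,\qquad \mathrm{Red}(P,Q_n)\le\Delta_1^{1-2\eta}\ \text{ for all large }n.$$

### A. Conditioning on a Grid

In Subsections A–E, all estimates are for large $n$, and are uniform over interactions, sites and configurations. The letter $c$ denotes a positive constant that may change from line to line. We write $a\lesssim b$ if $a\le(\log N)^{O(1)}b$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. Put $\mathcal B=\mathcal B(\lambda,M)$ and

$$r=\lfloor(1-2\eta)^{1/d}L_1\rfloor,\qquad s=\lfloor(1-2\eta)^{1/d}L_2\rfloor,\qquad\epsilon=e^{-\lambda r}.$$

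Since $d\ge2$,

$$\epsilon=N^{-o(1)}\qquad\text{and}\qquad\epsilon^3\le e^{-2\lambda s}. \tag{4}$$

It suffices to obtain error $\lesssim e^{-2\lambda s}$ and redundancy $\lesssim\epsilon^2$.

For $\Phi\in\mathcal K$, abbreviate $\pi_k=\pi^\Phi_{C(k)}$. The patterns with $\pi_k(a)<\theta$ have total mass at most $\theta^{1-q}\sum_a\pi_k(a)^q$. So (2) gives

$$\begin{aligned}
\pi_k\{a:\pi_k(a)<N^{-1+\eta}\}&\le N^{-c}\quad(k\le r),\\
\pi_k\{a:\pi_k(a)<N^{-2+2\eta}\}&\le N^{-c}\quad(k\le s).
\end{aligned}\tag{5}$$

For $\Psi\in\mathcal B$, all single-site conditional probabilities are at least a constant $\beta>0$. The cubes that meet both $B$ and its complement carry energy $O(|\partial B|)$, where $\partial B$ is the inner boundary of $B$. Hence

$$\gamma_B^\Psi(a|x)=e^{O(|\partial B|)}\,\pi_B^\Psi(a). \tag{6}$$

The same comparison holds for the conditional law of $X_B$, given the other sites, under $\pi^\Psi_{B'}$ with $B'\supseteq B$. By averaging, it holds for the marginals on $B$ of $\pi_{B'}^\Psi$ and of every field in $\mathcal G(\Psi)$.

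Now set

$$m=\lceil n^{1-\eta/2}\rceil,\qquad\ell=\lceil r^{1/4}\rceil,\qquad w=\lceil(\log N)^2\rceil,\qquad\Lambda'=[m,n-m)^d.$$

A site is a *wall site* if one of its coordinates is in $[0,\ell)$ modulo $\ell^2$. Let $V$ be the set of sites of $\Lambda'$ that are not wall sites, and let $Y=X_{\Lambda\setminus V}$. Thus $Y$ consists of the walls and a frame, which contains $C(m)$. Write $\pi^\Psi=\pi^\Psi_\Lambda$. Its $Y$-marginal is $\pi^\Psi(y)$, and its conditional law given $Y=y$ is $\pi^\Psi(\cdot|y)$.

Let $I=\{u:u+[-4r,4r]^d\subseteq\Lambda'\}$, so that $|\Lambda\setminus I|\le N^{1-c}$. Call a set *small* if it is a union of at most $d+1$ boxes with sides at most $4r$. For small sets the factor in (6) is $N^{\pm o(1)}$.

**Lemma 1.** *If $\Psi\in\mathcal B$ and $B\subseteq\Lambda'$ is small, then $\pi^\Psi(X_B=a|y)\le N^{o(1)}\pi_B^\Psi(a)$.*

**Lemma 2.** *Let $\Psi\in\mathcal B$, $W\subseteq V$ and $B\subseteq\Lambda$. Suppose that two configurations on $\Lambda\setminus W$ agree at all sites within distance $w$ of $B$. Then the two corresponding conditional laws of $X_B$ under $\pi^\Psi$ are at negligible total variation distance.*

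*Proof of Lemma 1:* Condition on all sites outside $B$ and use (6). The set $B$ contains $o(r^d)=o(\log N)$ wall sites. Conditioning on them increases a probability by a factor of at most $\beta^{-o(\log N)}=N^{o(1)}$. Now average over the sites of $V\setminus B$. ∎

Lemma 2 is proved in the Appendix. We use it mostly in the following form. Call a function *local at $u$* if it is bounded by $N^{O(1)}$, and changes negligibly when sites farther than $3w$ from $u$ are altered. Under $\pi^\Psi(\cdot|y)$, consider a function local at $u$, and a product of boundedly many functions local at sites farther than $7w$ from $u$. Their covariance is negligible, as we see by conditioning on the sites that determine the product.

It follows that, if $f_u$ and $g_u$ are local at $u$, then up to negligible terms

$$\mathrm{Var}\sum_uf_u\lesssim\sum_uEf_u^2, \tag{7}$$

$$\Big|\mathrm{Cum}\Big(\sum_u g_u,\sum_u f_u,\sum_u f_u\Big)\Big|\lesssim\Big(\sum_uEg_u^2\Big)^{1/2}\Big(\sum_uEf_u^4\Big)^{1/2}. \tag{8}$$

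Here Cum is the third joint cumulant, that is, the mean product of the centered variables. For (8), only triples of sites of diameter at most $14w$ matter. Each contributes at most $8\|g_u\|_2\|f_v\|_4\|f_z\|_4$, and we sum by the Cauchy–Schwarz inequality.

### B. A Preliminary Model

Given $\Phi\in\mathcal K$, define $\Phi^0\in\mathcal B$ as follows. If $k\le r$ and $\pi_k(a)\ge N^{-1+\eta}$, round $\phi_k(a)$ towards zero to a multiple of $1/N$. Set all other values to zero. For each $k$, at most $N^{1-\eta}$ values survive. So the set $\mathcal N=\{\Phi^0:\Phi\in\mathcal K\}$ satisfies

$$\log|\mathcal N|\lesssim N^{1-\eta}.$$

Let $\Omega=(-r,r)^d$, and write $\gamma_0$ for the kernel at the origin. For $\Psi\in\mathcal N$, the kernel $\gamma_0^\Psi(\cdot|x)$ depends only on $x_\Omega$. Say that $\Psi\in\mathcal N$ is *close* to $\Phi$ if there is a set $\mathcal E\subseteq\mathcal A^\Omega$, membership in which does not depend on the central symbol, such that

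$$\pi_\Omega^\Phi(\mathcal E)\le N^{-c},\qquad|\gamma_0^\Phi(b|x)-\gamma_0^\Psi(b|x)|\lesssim\epsilon\quad\text{whenever }x_\Omega\notin\mathcal E.$$

The constants in this definition are those supplied by the next proof.

**Lemma 3.** *The interaction $\Phi^0$ is close to $\Phi$. There is a function $\hat\Psi\in\mathcal N$ of $X_{C(m)}$ that is close to $\Phi$ with probability tending to one, uniformly over $\Phi\in\mathcal K$ and $P\in\mathcal G(\Phi)$.*

*Proof:* Let $\mathcal E_0$ consist of the patterns in which, for some choice of the central symbol, a cube of side $k\le r$ containing the origin carries a pattern with $\pi_k(a)<N^{-1+\eta}$. By (5), (6) and the lower bound $\beta$, we have $\pi_\Omega^\Phi(\mathcal E_0)\le N^{-c}$. Outside $\mathcal E_0$, only rounding and the terms with $k>r$ distinguish the two kernels. So there

$$|\gamma_0^\Phi-\gamma_0^{\Phi^0}|\le\epsilon_1:=(\log N)^2\epsilon.$$

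This proves the first assertion.

Place $J\gtrsim N^{1-\eta/2}$ translates of $\Omega$ in $C(m)$, at mutual distances greater than $w$. Condition on all other sites of $\mathbf Z^d$. The cubes that meet two translates carry negligible total energy. Hence, up to a factor $1+o(1)$ in their joint law, the $J$ patterns are independent, with laws of the form $\gamma^\Phi_\Omega(\cdot|x)$. Let $\nu$ be the average of these laws. By (6), $\nu=N^{\pm o(1)}\pi_\Omega^\Phi$. Under $\nu$, the conditional law of the central symbol given the others is within $\epsilon_1$ of $\gamma_0^{\Phi^0}$ outside $\mathcal E_0$.

Fix $\tau=N^{-c}$, with $c\le\eta/8$ so small that $\nu(\mathcal E_0)\le\tau$ always holds. For $\Psi,\Psi'\in\mathcal N$ and $b\in\mathcal A$, let

$$E_b=\{a:\gamma_0^{\Psi'}(b|a)-\gamma_0^\Psi(b|a)>3\epsilon_1\},$$

and consider the test function

$$1_{E_b}(a)\,\big[1\{a_0=b\}-\gamma_0^\Psi(b|a)-\epsilon_1\big].$$

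By Hoeffding's inequality and a union bound, with probability tending to one the empirical means of all these functions are within $\tau$ of their $\nu$-means. Assume this event.

Let $\hat\Psi$ be the first $\Psi$ all of whose empirical means are at most $2\tau$. (If there is none, choose arbitrarily.) The $\nu$-means for $\Psi=\Phi^0$ are at most $\tau$, so there is such a $\Psi$. For $\Psi=\hat\Psi$ and $\Psi'=\Phi^0$, the $\nu$-mean is at most $3\tau$ and at least $\epsilon_1\nu(E_b\setminus\mathcal E_0)-2\tau$. Hence $\nu(E_b\setminus\mathcal E_0)\le5\tau/\epsilon_1$.

By (4), the set $\mathcal E=\mathcal E_0\cup\bigcup_bE_b$ has $\pi^\Phi_\Omega(\mathcal E)\le N^{-c}$. Outside it, $\gamma_0^{\Phi^0}-\gamma_0^{\hat\Psi}\le3\epsilon_1$ for every letter. Both kernels sum to one, so their difference is at most $3|\mathcal A|\epsilon_1$ in absolute value. ∎

### C. A Second-Order Expansion

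Let $\Psi$ be close to $\Phi$, and fix $y$. For $0\le t\le1$ put

$$\Psi_t=\Psi+t(\Phi-\Psi),\qquad P_t=\pi^{\Psi_t}(\cdot|y),\qquad S=F^\Phi_\Lambda-F^\Psi_\Lambda,\qquad K(t)=\log E_0e^{tS}.$$

Then $\Psi_t\in\mathcal B$ and $P_t=e^{tS-K(t)}P_0$. The subscript $t$ on a moment refers to $P_t$.

**Lemma 4.** *Uniformly in $y$ and $t$:*

*(a) $|\gamma_0^\Phi-\gamma_0^\Psi|\lesssim e^{-\lambda\sqrt r}$ everywhere, and $\pi_B^{\Psi_t}=N^{\pm o(1)}\pi_B^\Phi$ for small $B$.*

*(b) $K''(t)=\mathrm{Var}_tS\lesssim N\epsilon^2$ and $|K'''(t)|\lesssim N\epsilon^3$.*

*(c) If $U=\sum_{u\in I}g_u(X_{u+C(s)})$ with $|g_u|\le N^{O(1)}$ and $\mathrm{Var}_0U\le1$, then*

$$|E_1U-E_0U-\mathrm{Cov}_0(U,S)|\lesssim\sqrt N\epsilon^2.$$

*Proof:* (a) Each pattern on the ball of radius $\sqrt r$ has $\pi^\Phi_\Omega$-probability $N^{-o(1)}$, so it has an extension outside $\mathcal E$. Altering symbols outside that ball changes either kernel by $\lesssim e^{-\lambda\sqrt r}$. This gives the first bound.

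Since the kernels are at least $\beta$, changing one symbol changes the difference of the two energies by $\lesssim e^{-\lambda\sqrt r}$. Hence, whenever $|B|\le(\log N)^{O(1)}$,

$$\gamma_B^{\Psi_t}(a|x)=(1+o(1))\,\gamma_B^\Phi(a|x). \tag{9}$$

The second assertion follows from (6). For $B\subseteq V$, the conditional law of $X_B$ under $P_t$, given the other sites, agrees with $\gamma_B^{\Psi_t}$ up to a negligible relative error. This is because $V$ is at distance more than $m$ from the complement of $\Lambda$.

(b) Order the sites lexicographically, and let $Z$ be an independent sample from $P_1$. For $u\in V$ define

$$f_u(x)=E_Z\big[S(x_{\preceq u},Z_{\succ u})-S(x_{\prec u},Z_{\succeq u})\big].$$

These functions are bounded and local, and their sum telescopes to $S-E_1S$. The expression in brackets is $\lesssim\epsilon$ in absolute value, unless the spliced pattern on $u+\Omega$ lies in $\mathcal E$.

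The order splits $\Omega$ into two small sets $\Omega^-$ and $\Omega^+$. Let $u\in I$ and $X\sim P_t$. By Lemma 1, part (a) and (6), the law of the spliced pattern is at most

$$N^{o(1)}\,\pi^\Phi_{\Omega^-}\otimes\pi^\Phi_{\Omega^+}\le N^{o(1)}\,\pi^\Phi_\Omega.$$

Jensen's inequality now gives $E_tf_u^4\lesssim\epsilon^4+N^{-c}$. There are at most $N^{1-c}$ other sites, so by (4),

$$\sum_uE_tf_u^4\lesssim N\epsilon^4,\qquad\sum_uE_tf_u^2\lesssim N\epsilon^2. \tag{10}$$

Since $K'''(t)=\mathrm{Cum}_t(S,S,S)$, part (b) follows from (7) and (8).

(c) Write $U-E_0U=\sum_{u\in V}D_u$, where $D_u=E_0[U|X_{\preceq u}]-E_0[U|X_{\prec u}]$. These martingale differences satisfy $\sum_uE_0D_u^2\le1$.

Each $D_u$ is local at $u$. Indeed, by Lemma 2, a term $g_v$ whose cube is farther than $w$ from $u$ contributes negligibly to $D_u$. The contribution of any other term depends negligibly on the sites farther than $2w+s$ from $u$.

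Condition on the sites outside $B=\{v\in V:|v-u|\le4w\}$. By (9), the conditional mean of $D_u^2$ under $P_t$ is at most twice its conditional mean under $P_0$. By Lemma 2, the latter differs negligibly from $E_0D_u^2$. Therefore $\sum_uE_tD_u^2\le3$. By (8) and (10),

$$\Big|\frac{d^2}{dt^2}E_tU\Big|=|\mathrm{Cum}_t(U,S,S)|\lesssim\sqrt N\epsilon^2.$$

The first derivative at $t=0$ is $\mathrm{Cov}_0(U,S)$, and Taylor's theorem proves (c). ∎

### D. Compressing the Grid

**Lemma 5.** *There is a set $\mathcal M\subseteq\mathcal K$ with $\log|\mathcal M|\le N^{1-c}$ such that, for every $\Phi\in\mathcal K$, some $\Phi'\in\mathcal M$ satisfies*

$$\max_y|\log\pi^\Phi(y)-\log\pi^{\Phi'}(y)|\lesssim N\epsilon^3.$$

*Proof:* Take $\Psi=\Phi^0$ in Subsection C. As a function of $y$, the probability $\pi^\Phi(y)$ is proportional to $\pi^\Psi(y)e^{K(1)}$. By Lemma 4(b), $K(1)$ is within $\lesssim N\epsilon^3$ of $E_0S+\frac12\mathrm{Var}_0S$.

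Let $g=\sum_{k\le4r}(\phi_k-\phi_k^0)$, regarded as a bounded function on $\mathcal A^{C(4r)}$, and put $g_u=g(X_{u+C(4r)})$. Group the terms of $S$ by the corner $u$ of their cube. Discard the negligible covariances of distant sites, then the sites outside $I$, and then the terms with $k>4r$. The total error is $\lesssim N\epsilon^4$. So $K(1)$ is within $\lesssim N\epsilon^3$ of

$$\sum_{u\in I}E_0g_u+\frac12\sum_{\substack{u,v\in I\\|u-v|\le7w}}\big(E_0[g_ug_v]-E_0g_u\,E_0g_v\big). \tag{11}$$

We show that a short record determines every expectation in (11), for all $y$ at once. Fix a displacement $z=v-u$, and let $B=C(4r)\cup(z+C(4r))$. Then $g_ug_{u+z}=G(X_{u+B})$ for a bounded function $G$ that does not depend on $u$. The linear terms have the same form, with $z=0$ and $G=g$. By Lemma 1, the densities

$$\omega_{u,y}(a)=\frac{\pi^\Psi(X_{u+B}=a|y)}{\pi_B^\Psi(a)}$$

are at most $N^{o(1)}$. They depend on $\Phi$ only through $\Psi$.

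Draw $a_1,\ldots,a_J$ independently from $\pi_B^\Psi$, where $J=\lceil\sqrt N\rceil$. For each $(u,y)$, Hoeffding's inequality shows that

$$\Big|\frac1J\sum_{i=1}^JG(a_i)\,\omega_{u,y}(a_i)-E_0G(X_{u+B})\Big|\le\epsilon^3 \tag{12}$$

except with probability $\exp(-N^{1/2-o(1)})$.

We have $\pi_B^\Psi(a)\ge\beta^{|B|}\ge N^{-O(1)}$. So, by Lemma 2, $\omega_{u,y}$ changes negligibly when $y$ is altered farther than $w$ from $u+B$. A union bound is therefore needed over only $\exp\{(\log N)^{O(1)}\}$ pairs $(u,y)$. It follows that some choice of the $a_i$ satisfies (12), with bound $2\epsilon^3$, for all $(u,y)$.

For each of the $(\log N)^{O(1)}$ functions $G$, record such patterns $a_i$, together with the values $G(a_i)$ rounded to multiples of $1/N$. The logarithm of the number of possible records is $\lesssim\sqrt N$.

Suppose that two interactions have the same $\Phi^0$ and the same record. By (11) and (12), their values of $K(1)$ differ by $\lesssim N\epsilon^3$ for every $y$. The logarithms of their normalizing constants then obey the same bound. Let $\mathcal M$ contain one interaction from each such class. ∎

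### E. Counting Pair Matches

We now estimate $\mathrm{Var}_0S$ from the data and $\Psi=(\psi_k)$ alone. Define the dictionary

$$\mathcal D=\{(k,a):\ k\le s,\ \text{and }\pi^\Psi_{C(k)}(a)\ge N^{-2+\eta}\text{ or }\psi_k(a)\ne0\}.$$

It satisfies $|\mathcal D|\lesssim N^{2-\eta}$. For $u\in I$, let $\chi_u\in\mathbf R^{\mathcal D}$ have coordinates $1\{X_{u+C(k)}=a\}$. Let $\chi=\sum_{u\in I}\chi_u$ be the vector of pattern counts, and let $\Pi$ be the diagonal matrix with entries $\pi^\Psi_{C(k)}(a)$. Set

$$\Gamma=\mathrm{Cov}_0(\chi)+N\epsilon^3\Pi,\qquad\xi_u=\Gamma^{-1/2}(\chi_u-E_0\chi_u),\qquad T=\sum_{\substack{u,v\in I\\|u-v|>7w}}\langle\xi_u,\xi_v\rangle.$$

The eigenvalues of $\Gamma$ are at least $N^{-O(1)}$, so the coordinates of $\xi_u$ are local at $u$.

**Lemma 6.** *If $\Psi$ is close to $\Phi$, then $|T-\mathrm{Var}_0S|\lesssim Ne^{-2\lambda s}$ with $P_1$-probability tending to one, uniformly in $y$.*

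*Proof:* For vectors, $|\cdot|$ denotes the Euclidean norm. Put $b=\Gamma^{-1/2}\mathrm{Cov}_0(\chi,S)$. Completing the square gives

$$\mathrm{Var}_0S-|b|^2=\min_\theta\big\{\mathrm{Var}_0(S-\langle\theta,\chi\rangle)+N\epsilon^3\langle\theta,\Pi\theta\rangle\big\}.$$

Choose $\theta_{k,a}=\phi_k(a)-\psi_k(a)$. The penalty is then $O(N\epsilon^3)$. At a site $u\in I$, the terms remaining in $S-\langle\theta,\chi\rangle$ are of two kinds. Those with $k>s$ sum to $O(e^{-\lambda s})$. The others involve patterns outside $\mathcal D$. By Lemma 4(a), these patterns have $\pi_k(a)<N^{-2+2\eta}$, so by (5) and Lemma 1 they occur with probability at most $N^{-c}$. From (7) and (4),

$$0\le\mathrm{Var}_0S-|b|^2\lesssim Ne^{-2\lambda s}. \tag{13}$$

Next let $\mu_u=E_1\xi_u$ and $\mu=\sum_u\mu_u$. Apply Lemma 4(c) to $U=\langle\theta,\sum_u\xi_u\rangle$ for each unit vector $\theta$. This gives $|\mu-b|\lesssim\sqrt N\epsilon^2$. Also $|b|\lesssim\sqrt N\epsilon$, by (13) and Lemma 4(b). Hence

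$$\big||\mu|^2-|b|^2\big|\lesssim N\epsilon^3. \tag{14}$$

It remains to compare $T$ with $|\mu|^2$. The vector $\chi_u$ has at most $s$ nonzero coordinates. So Lemmas 1 and 4(a) give, for every $\theta$ and $t$,

$$E_t\langle\theta,\chi_u\rangle^2\le N^{o(1)}\langle\theta,\Pi\theta\rangle\le N^{-1+o(1)}\langle\theta,\Gamma\theta\rangle.$$

Consequently $|\mu_u|^2\le N^{-1+o(1)}$, and the $P_1$-covariance matrix $\Sigma_u$ of $\xi_u$ has operator norm at most $N^{-1+o(1)}$.

Substitute $\xi_u=\mu_u+\bar\xi_u$ in $T$. The constant part differs from $|\mu|^2$ only by the pairs with $|u-v|\le7w$, and hence by at most $N^{o(1)}$. The linear part is $2\sum_u\langle\bar\xi_u,\mu^{(u)}\rangle$, where $\mu^{(u)}=\sum_{v:|v-u|>7w}\mu_v$. Since $|\mu^{(u)}|^2\le N^{1+o(1)}$, its variance is at most $N^{1+o(1)}$ by (7).

The second moment of the quadratic part is a sum of terms $E_1\langle\bar\xi_u,\bar\xi_v\rangle\langle\bar\xi_{u'},\bar\xi_{v'}\rangle$. A term is negligible unless each of $u',v'$ is within $7w$ of $\{u,v\}$. This leaves $\lesssim N^2$ terms. We bound them by the Cauchy–Schwarz inequality, noting that for $|u-v|>7w$, up to a negligible error,

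$$E_1\langle\bar\xi_u,\bar\xi_v\rangle^2=\mathrm{tr}(\Sigma_u\Sigma_v)\le|\mathcal D|\,N^{-2+o(1)}.$$

Thus $E_1(T-|\mu|^2)^2\le N^{2-\eta+o(1)}$. The lemma follows from Chebyshev's inequality, (13), (14) and (4). ∎

*Proof of Theorem 1′:* Compute $T$ with $\Psi=\hat\Psi$, and define

$$N\hat H_n=\min_{\Phi'\in\mathcal M}\log\frac1{\pi^{\Phi'}(Y)}+\log\frac1{\pi^{\hat\Psi}(X_V|Y)}-\frac T2. \tag{15}$$

Let $P\in\mathcal G(\Phi)$, with $\Phi\in\mathcal K$. By (6), $\log P(Y)=\log\pi^\Phi(Y)+O(n^{d-1})$. So by Lemma 5, the first term of (15) exceeds $-\log P(Y)$ by $\lesssim N\epsilon^3$. In the other direction, Markov's inequality gives

$$P\Big\{\max_{\Phi'\in\mathcal M}\pi^{\Phi'}(Y)>N|\mathcal M|\,P(Y)\Big\}\le\frac1N.$$

Thus the first term estimates $-\log P(Y)$ with error $\lesssim N\epsilon^3$.

The interaction $\hat\Psi$ is a function of $Y$, and by Lemma 3 we may assume that it is close to $\Phi$. Given $Y$, the law of $X_V$ under $P$ equals $P_1$ up to a negligible relative error, because of the width of the frame. Now

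$$\log\frac{P_1(X_V)}{P_0(X_V)}=[S-E_1S]+[K'(1)-K(1)],\qquad K'(1)-K(1)=\int_0^1tK''(t)\,dt.$$

By Lemma 4(b), the first bracket is at most $\sqrt N$ in absolute value with probability tending to one. The second is within $\lesssim N\epsilon^3$ of $\frac12\mathrm{Var}_0S$. By Lemma 6, the last two terms of (15) therefore estimate $-\log P(X_V|Y)$ with error $\lesssim Ne^{-2\lambda s}$. This proves the assertion about $\hat H_n$.

For the code, take

$$Q_n(x)=\frac1{|\mathcal M||\mathcal N|}\sum_{\Phi'\in\mathcal M}\sum_{\Psi\in\mathcal N}\pi^{\Phi'}(y)\,\pi^\Psi(x_V|y).$$

Keep only the term with $\Phi'$ from Lemma 5 and $\Psi=\Phi^0$. Since $D(P_1\|P_0)=K'(1)-K(1)\lesssim N\epsilon^2$, we obtain

$$D(P_\Lambda\|Q_n)\lesssim N^{1-c}+N\epsilon^3+N\epsilon^2\lesssim N\epsilon^2.\qquad∎$$

### F. Unknown Parameters

*Proof of Theorem 1:* Given $\Phi$ and $\eta$, use (3) and continuity to choose a rational $q_0<1$ and a neighborhood $\mathcal U$ on which $R_{q_0}\le(1+\eta/2)h(\Phi)$. For (b), mix the codes of Theorem 1′ over all rational parameter values, with fixed positive weights. The mixture costs $O(1/N)$ more per site than any given component.

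For (a), fix a large integer $j$. In Theorem 1′ use the amplitude $j$, the order $q=1-1/j$ and the tolerance $1/j$. Let the decay rate $\lambda'$ and the entropy bound range over the multiples of $1/j$ in $(0,j]$.

Suppose that the true interaction $\Theta$ lies in $\mathcal B(1/j,j)$. This set is itself a class $\mathcal K$, with entropy bound $\log|\mathcal A|$. Lemmas 3 and 4(a) provide $\hat\Psi$ whose single-site kernel is uniformly within $o(1)$ of the true one, with probability tending to one. Changing one site at a time and using (6), we get, for every $k$,

$$\big|\log\pi^{\hat\Psi}_{C(k)}-\log\pi^\Theta_{C(k)}\big|\le o(1)k^d+O(k^{d-1}).$$

By (2), $R_q(\hat\Psi)=R_q(\Theta)+o(1)$. So we can select a multiple $\hat h$ of $1/j$ that lies in $[R_q(\Theta),R_q(\Theta)+3/j]$ with probability tending to one.

For each $\lambda'$, take the estimate of Theorem 1′ for the parameters $(\lambda',\hat h)$. Surround it by the interval whose radius is its error bound. Intersect these intervals in increasing order of $\lambda'$, and output a point of the last nonempty intersection.

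If $\Theta\in\mathcal B(\lambda'',j)$ for one of the allowed rates $\lambda''$, then with probability tending to one all the intervals with $\lambda'\le\lambda''$ contain $H_n$. The error of the output is then at most

$$2\exp\Big\{-2\lambda''\Big(1-\frac2j\Big)\Big(\frac{2\log N}{R_q(\Theta)+3/j}\Big)^{1/d}\Big\}. \tag{16}$$

For fixed $j$ only finitely many estimators are involved, so the failure probability tends to zero uniformly in $\Theta$ and $P$. We can therefore let $j=j(n)\to\infty$ so slowly that it is at most $1/j$. This defines $\hat H_n$. For $\Theta\in\mathcal U$ and large $n$, we have $R_q(\Theta)\le R_{q_0}(\Theta)$, and we may take $\lambda''\in(\lambda-1/j,\lambda]$. Then (16) is at most $\Delta_2^{1-\eta}$, which proves (a).

For (c), note from (6) that $H_n=p(\Phi)-F^\Phi_\Lambda(X)/N+O(1/n)$. Put $\theta=n^{-1/(1+\alpha)}$. By (6) and (SC),

$$\log E_P\,e^{\pm\theta(F_\Lambda^\Phi-Np')}=N\big[p((1\pm\theta)\Phi)-p(\Phi)\mp\theta p'\big]+O(N/n)=O(N/n).$$

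Markov's inequality gives $F_\Lambda^\Phi/N=p'+O(n^{-\alpha/(1+\alpha)})$ with probability tending to one. The variables $H_n$ are bounded and $E_PH_n\to H(P)$, so $H(P)=p(\Phi)-p'$. Hence $|H_n-H(P)|\le N^{-c}$ with probability tending to one. Now (c) follows from (a) with a smaller $\eta$. ∎

## IV. Proof of Theorem 2

We locate fair coins inside a Gibbs field, and bias each coin according to a random function of its surroundings. The bias lowers the entropy, but it cannot be detected unless the same surroundings occur twice. Fix $\kappa\in\{1,2\}$.

*The base field.* Let $h'=h(\Phi)/(1+\eta/2)$. Choose $q<1$ such that $q\Phi$ is an interior point of $\mathcal U$. The definition of $R_q$ and (3) give $R_{1/q}(q\Phi)=R_q(\Phi)>h'$. By continuity there is an interior point $\Theta$ of $\mathcal U$ that has no terms of side greater than some $k_0\ge1$, and satisfies $R_{1/q}(\Theta)>h'$. Fix $P_*\in\mathcal G(\Theta)$.

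Put $t=\lceil(1+\eta/2)L_\kappa/2\rceil$. Since $d\ge2$, there is a constant $\delta>0$ with

$$h'(2t)^d\ge(\kappa+\delta)\log N. \tag{17}$$

Call a pattern $a$ on $C(t)$ *light* if $\pi^\Theta_{C(t)}(a)\le e^{-h't^d}$. By (2) with order $1/q$, the patterns that are not light have total mass at most $N^{-c}$.

*Switches.* Name two letters 0 and 1, and let $\mathbf e$ be the first unit vector. Put $j=\lceil t^{1/(2d)}\rceil$ and $J=[-j,j]^d$, so that $|J|$ is of order $\sqrt t$. Take $n$ so large that $j\ge6k_0$.

There is a *switch* at $u$ if the window $u+J$ contains only zeros, apart from three ones. Two of these are at $u$ and $u+3k_0\mathbf e$. The third is at $u+k_0\mathbf e$ or at $u+(k_0+1)\mathbf e$, and accordingly the switch has state $c_u=+1$ or $c_u=-1$. Flipping the state preserves the energy of $\Theta$, since no cube of side at most $k_0$ contains two of the ones.

Flipping also preserves the set of switches. Indeed, suppose that before or after the flip, the window of a switch at $v$ contains one of the two movable sites of $u$. Then it contains one of the two fixed ones of $u$, which must lie within $3k_0$ of $v$. So it contains all three ones of $u$, and $v=u$. The same argument shows that distinct switches are at distance greater than $j$.

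The *context* of $u$ is the list of patterns on the $2^d$ cubes $u+\prod_{i=1}^d(\pm[1,t])$. Call $u$ *active* if it has a switch, there is no other switch within distance $t+3k_0$, and all the patterns of its context are light. The context of an active site contains no movable site of any switch. So flips preserve the active sites and their contexts.

Activity, context and state are determined by the cube of side

$$k=2(t+3k_0+j)+1=(1+\eta/2+o(1))L_\kappa$$

centered at $u$. Condition on all sites outside this cube. A switch at $u$ has probability at least $\beta^{|J|}$. Given that switch, another specified switch has probability at most $2(1-\beta)^{|J|/2}=o(k^{-d})$, since half of its window lies outside $u+J$. By (6), the probability that lightness fails is at most $N^{-c}$. Thus $u$ is active with conditional probability at least

$$\rho=\tfrac12\beta^{|J|}=e^{-o(L_\kappa)}. \tag{18}$$

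*The perturbed fields.* Let $\bar X$ be the configuration obtained by setting every active switch to $+1$. The maps that flip one site if it is active are commuting local involutions. They preserve energy, and hence they preserve $P_*$. So, given $\bar X$, the states of the active switches are independent fair signs.

Put $\epsilon=\frac12Me^{-\lambda k}$, and let $\sigma$ be any function from contexts to $\{-1,1\}$. Write $\sigma_u$ for its value on the context of $u$. Define $P_\sigma$ by keeping the law of $\bar X$, and drawing the active states independently with probabilities $(1+\epsilon c_u\sigma_u)/2$.

This field is stationary, and it is Gibbs for $\Theta$ together with the additional term

$$1\{u\text{ is active}\}\,\log(1+\epsilon c_u\sigma_u) \tag{19}$$

on the cube of side $k$ centered at each $u$. To see this, bias only the switches in a finite set. That multiplies $P_*$ by the exponentials of the corresponding terms (19). The equations for the conditional distributions then pass to the limit as the set increases to $\mathbf Z^d$.

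The term (19) is at most $Me^{-\lambda k}$ in absolute value, and $k\to\infty$. So $P_\sigma\in\mathcal G(\mathcal U)$ for every $\sigma$, once $n$ is large.

Let $D_\epsilon\in[\epsilon^2/2,\epsilon^2]$ be the relative entropy of the biased sign with respect to a fair one. The law of $\bar X$ is unchanged, so the chain rule for entropy gives

$$H(P_*)-H(P_\sigma)=P_*\{0\text{ is active}\}\,D_\epsilon\ge\rho\epsilon^2/2. \tag{20}$$

The sample entropies $H_n^*$ and $H_n^\sigma$, computed from the same data under $P_*$ and $P_\sigma$, are separated as well. Let $\Xi$ be the set of active sites whose cube of side $k$ lies in $\Lambda$. The description of $P_\sigma$ by finite products shows that

$$N(H_n^*-H_n^\sigma)=\sum_{u\in\Xi}\log(1+\epsilon c_u\sigma_u)+O(kn^{d-1}).$$

Applying (18) to disjoint cubes, we have $|\Xi|\ge N\rho/(4k^d)$ with probability tending to one. Under $P_\sigma$, given $\bar X$, the sum has mean $|\Xi|D_\epsilon$ and variance at most $N$. Hence, with $P_\sigma$-probability tending to one uniformly in $\sigma$,

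$$H_n^*-H_n^\sigma\ge\frac{\rho\epsilon^2}{10k^d}=\Delta_\kappa^{1+\eta/2+o(1)}. \tag{21}$$

*Repeated contexts.* Consider two sites $u\ne v$ within distance $k$ of $\Lambda$. If both are active then $|u-v|>t$. In that case at least half of the context cubes of $v$ are disjoint from the context of $u$, and if $|u-v|>2t$ then all of them are.

Condition on the context of $u$, and apply (6) successively to these disjoint cubes. By (17), the expected number of active pairs with equal contexts is at most

$$N^{2-(\kappa+\delta)+o(1)}+N^{1-(\kappa+\delta)/2+o(1)}. \tag{22}$$

From now on let the values of $\sigma$ be independent fair signs.

*Proof of (a):* Take $\kappa=2$. Then (22) tends to zero. When all the contexts are distinct, averaging over $\sigma$ makes the observed states independent and fair. So the mixture $E_\sigma P_\sigma$ and the field $P_*$ are at total variation distance $o(1)$ on $\Lambda$.

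Suppose that, along a subsequence, an estimator errs by more than $\Delta_2^{1+\eta}$ with probability at most $\frac12-c$, under $P_*$ and under every $P_\sigma$. Under the joint law of $(\sigma,X)$, it is then within $\Delta_2^{1+\eta}$ of both $H_n^*$ and $H_n^\sigma$ with probability at least $2c-o(1)$. This contradicts (21). For the target $H(P)$, the same argument contradicts (20).

*Proof of (b):* Take $\kappa=1$. The worst-case relative entropy of any code is at least the mutual information $I(\sigma;X_\Lambda)$. The set $\Xi$ and its contexts are functions of $X_\Lambda$, and they are independent of $\sigma$. Given them, choose one switch for each distinct context. Their states are independent observations of distinct values of $\sigma$, and each carries information $D_\epsilon$.

By (18) and (22), the expected number of distinct contexts is at least $N\rho/2-N^{1-c}\ge N\rho/3$. Therefore

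$$\max_\sigma\mathrm{Red}(P_\sigma,\tilde Q_n)\ge\frac{\rho\epsilon^2}6=\Delta_1^{1+\eta/2+o(1)}.\qquad∎$$

## Appendix

Lemma 2 follows from Dobrushin's comparison theorem [8, Theorem 8.20], which we state for finite systems.

**Theorem 3. (Dobrushin)** *Let $\nu$ and $\nu'$ be positive distributions on a finite product of finite sets. Let $c_{ij}$ be the largest change, in total variation, of the conditional law of coordinate $i$ under $\nu$ when only coordinate $j$ is altered, with $c_{ii}=0$. Let $b_j$ be the largest total variation distance between the conditional laws of coordinate $j$ under $\nu$ and $\nu'$, given the same values of the other coordinates. If $\max_i\sum_jc_{ij}<1$, then the marginals of $\nu$ and $\nu'$ on a set $J$ of coordinates are within*

$$\sum_{i\in J}\sum_jD_{ij}b_j$$

*in total variation, where $D=\sum_{t\ge0}C^t$ and $C=(c_{ij})$.*

*Proof of Lemma 2:* The walls divide $W$ into cells $W_i$, naturally indexed by $i\in\mathbf Z^d$. Regard the configuration on each cell as one coordinate. A cell has at most $\ell^{2d}$ sites, and a cube that meets both $W_i$ and $W_j$ has side greater than $\ell|i-j|$. For $i\ne j$ and large $n$, therefore,

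$$c_{ij}\le O(\ell^{2d})\sum_{k>\ell|i-j|}k^de^{-\lambda k}\le e^{-\lambda\ell|i-j|/2}.$$

It follows that $\sum_jc_{ij}e^{|i-j|}\le\frac12$ for every $i$, and hence that $\sum_jD_{ij}e^{|i-j|}\le2$.

Apply Theorem 3 to the two conditional laws on $W$, with $J$ the set of cells meeting $B$. If $W_j$ is within distance $w/2$ of $B$, then it is at distance at least $w/3$ from every site where the two conditions disagree. For such cells $b_j\le e^{-\lambda w/4}$. Every other cell has $b_j\le1$, and $|i-j|\ge w/(3\ell^2)$ for all $i\in J$. The two conditions agree on $B\setminus W$. So the distance between the two laws of $X_B$ is at most

$$2N\big(e^{-\lambda w/4}+e^{-w/(3\ell^2)}\big).$$

This is negligible, since $w\ge(\log N)^2$ and $\ell^2=O((\log N)^{1/4})$. ∎

## References

[1] M. Abadi, J.-R. Chazottes, F. Redig and E. Verbitskiy, "Exponential distribution for the occurrence of rare patterns in Gibbsian random fields," *Comm. Math. Phys.*, vol. 246, pp. 269–294, 2004.

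[2] T. Batu, S. Dasgupta, R. Kumar and R. Rubinfeld, "The complexity of approximating the entropy," *SIAM J. Comput.*, vol. 35, pp. 132–150, 2005.

[3] P.J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā Ser. A*, vol. 50, pp. 381–393, 1988.

[4] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, pp. 11–29, 1995.

[5] J.-R. Chazottes and C. Maldonado, "Concentration bounds for entropy estimation of one-dimensional Gibbs measures," *Nonlinearity*, vol. 24, 2011; arXiv:1102.1816.

[6] I. Csiszár and Z. Talata, "Consistent estimation of the basic neighborhood of Markov random fields," *Ann. Statist.*, vol. 34, pp. 123–145, 2006.

[7] D. Gabrielli, A. Galves and D. Guiol, "Fluctuations of the empirical entropies of a chain of infinite order," *Math. Phys. Electron. J.*, vol. 9, paper 5, 2003.

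[8] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. Berlin: de Gruyter, 2011.

[9] K. Haller and T. Kennedy, "Absence of renormalization group pathologies near the critical temperature. Two examples," *J. Statist. Phys.*, vol. 85, pp. 607–637, 1996.

[10] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu and T. Yu, "Entropy rate estimation for Markov chains with large state space," in *Advances in Neural Information Processing Systems*, 2018; arXiv:1802.07889.

[11] I. Kontoyiannis, P.H. Algoet, Yu.M. Suhov and A.J. Wyner, "Nonparametric entropy estimation for stationary processes and random fields, with applications to English text," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1319–1327, 1998.

[12] S.-K. Ma, "Calculation of entropy from data of motion," *J. Statist. Phys.*, vol. 26, pp. 221–240, 1981.

[13] B. Marcus and R. Pavlov, "Computing bounds for entropy of stationary $\mathbf Z^d$ Markov random fields," *SIAM J. Discrete Math.*, vol. 27, 2013; arXiv:1204.2612.

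[14] L. Onsager, "Crystal statistics. I. A two-dimensional model with an order-disorder transition," *Phys. Rev.*, vol. 65, pp. 117–149, 1944.

[15] D.S. Ornstein and B. Weiss, "Entropy and recurrence rates for stationary random fields," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1694–1697, 2002.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] M.G. Reyes and D.L. Neuhoff, "Lossless reduced cutset coding of Markov random fields," in *Proceedings of the Data Compression Conference*, Snowbird, UT, 2010.

[18] A.D. Wyner and J. Ziv, "Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression," *IEEE Trans. Inform. Theory*, vol. 35, pp. 1250–1258, 1989.

[19] Y.G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, pp. 768–774, 1985.
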